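\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\cS}{\mathcal{S}_0}
\newcommand{\hS}{\widehat{\mathcal{S}}_0}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bmin}{\beta_{\min}}

\begin{document}

\title{The Power of CoxKnockoff: A Short Proof Using One Fixed Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Yu and Zhao (2023) showed that their knockoff procedure for the Cox model has asymptotic power one. Their proof is a case analysis at the data-dependent threshold, and it imports an oracle inequality for the Cox Lasso. We give a simpler, self-contained proof. A single count shows that half the smallest signal is an admissible threshold, so the data-dependent threshold never has to be examined. The argument does not assume that many covariates are selected or that there are no ties, and it gives an explicit finite-sample bound. The required estimation error bound is derived from convexity and Hoeffding's lemma. A separate lemma supplies the nonrandom constant and the rate in expectation that the original theorem asserts.
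\end{abstract}

\textit{Running title}: Power of CoxKnockoff

\section{Introduction}

The Cox model \citep{cox72} is the standard way to relate a censored survival time to covariates. When the covariates are numerous, one wants to find the relevant ones while limiting the false discovery rate (FDR). Knockoffs \citep{bc15,candes18} do this by making each covariate compete with a synthetic copy. \citet{lyz23} combined knockoffs with the $L_1$-penalized partial likelihood in a procedure called CoxKnockoff. Its FDR control follows from the general knockoff theory. Their main result, Theorem 2, concerns power: if the smallest signal is at least $\kappa_n\{\log(np)/n\}^{1/2}$, the procedure misses a fraction $O(\kappa_n^{-1})$ of the relevant covariates.

Their proof adapts the analysis of linear models by \citet{fan20}. It sorts the knockoff statistics, determines the sign of the first one below the selected threshold, and treats three cases whose bounds are balanced by the golden ratio. It needs two assumptions on the output of the procedure: that there are no ties, and that the number of selections is at least a fixed fraction of the number $s_0$ of signals. \citet{fan20} verify the second assumption when enough signals are larger by a further factor $s_0^{1/2}$. The estimation error bound is quoted from \citet{yu21}, who obtain it from Theorems 3.2 and 4.1 of \citet{huang13}.

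In this paper we test one deterministic threshold instead. Call a covariate bad if the estimation errors for it and its knockoff add up to at least half the smallest signal. There are few bad covariates. At that threshold, every missed signal and every large negative statistic belongs to a bad covariate. Hence the threshold is admissible, and the procedure selects every signal that is not bad. This count replaces the whole case analysis and makes both assumptions on the output unnecessary.

Several ingredients have precedents. Knockoffs have been analyzed through deterministic thresholds in Gaussian linear models with $p$ proportional to $n$ \citep{weinstein17,liu19}, and \citet{spector22} prove consistency by showing that all the largest statistics are positive. Our requirement that the FDR level be at least $1/s_0$ appears in the sure screening result of \citet{liu22}. Lemmas~\ref{lem:convex} and~\ref{lem:score} below are versions of Theorem 3.1 and Lemma 3.3 of \citet{huang13}, which we prove directly. For the first we use the familiar device of comparing a convex function on a sphere with its value at the center \citep{hjort93,negahban12}. For the second we condition on successive failures as in \citet{cox75}; see also \citet{hung25}. Lemma~\ref{lem:kappa} shares its martingale approach with Section 4 of \citet{huang13}, and uses the perturbation bound for compatibility factors of \citet{vdg09}. A leave-one-out step replaces the truncated population quantities of \citet{huang13}.

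Section~\ref{sec:method} describes the model and the procedure, Section~\ref{sec:theory} states the results, and Section~\ref{sec:concl} concludes. The Appendix contains complete proofs.

\section{Controlled feature selection in the Cox model}\label{sec:method}

\subsection{Model Setting}

Given covariates $\bx=(X_1,\ldots,X_p)^\top$, a survival time $T$ has hazard $h_0(t)\exp(\bbeta_0^\top\bx)$ and is independent of a censoring time $U$. For each of $n$ independent and identically distributed subjects we observe $\bx_i$, $Y_i=\min\{T_i,U_i\}$ and $\delta_i=I(T_i\le U_i)$. The dimension and the distribution may depend on $n$. Put
\[
\cS=\{j:\beta_{0j}\ne0\},\qquad s_0=|\cS|,\qquad \bmin=\min_{j\in\cS}|\beta_{0j}|.
\]
The power of a selected set $\hS$ is $\mathrm{power}(\hS)=\E|\hS\cap\cS|/s_0$.

\subsection{Model-X Knockoffs}

A knockoff vector $\widetilde\bx_i$ is generated from $\bx_i$ and independent randomness, in such a way that exchanging any coordinates of $\bx_i$ with the corresponding coordinates of $\widetilde\bx_i$ preserves their joint law \citep{candes18}. Write $\bz_i=(\bx_i^\top,\widetilde\bx_i^\top)^\top$ and $\bb_0=(\bbeta_0^\top,\mathbf{0}_p^\top)^\top$. We use only two consequences. The vectors $\widetilde\bx_i$ and $\bx_i$ have the same law, and given $(\bz_i,U_i)$ the time $T_i$ has hazard $h_0(t)\exp(\bb_0^\top\bz_i)$.

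\subsection{The CoxKnockoff Procedure}

For $\bb\in\mathbb{R}^{2p}$ define
\[
w_j(t,\bb)=I(Y_j\ge t)e^{\bb^\top\bz_j},\qquad S(t,\bb)=\sum_{j=1}^n w_j(t,\bb),\qquad \omega_j(t,\bb)=\frac{w_j(t,\bb)}{S(t,\bb)}.
\]
Let $\bar\bz(t,\bb)$ and $V(t,\bb)$ be the mean and covariance matrix of $\bz_1,\ldots,\bz_n$ under the weights $\omega_j(t,\bb)$. All these quantities are set to zero when nobody is at risk, and we omit the argument $\bb$ when $\bb=\bb_0$. The partial log-likelihood is $\ell(\bb)=n^{-1}\sum_i\delta_i\log\omega_i(Y_i,\bb)$. Its gradient at $\bb_0$ and its negative Hessian are
\[
\bg=n^{-1}\sum_{i=1}^n\delta_i\{\bz_i-\bar\bz(Y_i)\},\qquad H(\bb)=n^{-1}\sum_{i=1}^n\delta_iV(Y_i,\bb).
\]

Let $\widehat\bb$ be any minimizer of the convex function $F(\bb)=-\ell(\bb)+\lambda\|\bb\|_1$, and let $W_j=|\widehat b_j|-|\widehat b_{j+p}|$ for $1\le j\le p$. For a fixed FDR level $q\in(0,1)$, the threshold $\tau_+$ is the smallest $t$ among the nonzero $|W_j|$ for which
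\begin{equation}\label{eq:admissible}
1+|\{j:W_j\le-t\}|\le q\,\bigl(|\{j:W_j\ge t\}|\vee1\bigr),
\end{equation}
and $\tau_+=\infty$ if there is none. The threshold $\tau\le\tau_+$ is defined in the same way without the leading $1$. The procedure selects $\hS=\{j:W_j\ge\tau_+\}$ or $\hS=\{j:W_j\ge\tau\}$. All results below hold for both choices.

\section{Theoretical Properties}\label{sec:theory}

We work under the following conditions.

\begin{condition}\label{c:signal}
$\bmin\ge\kappa_n\{\log(np)/n\}^{1/2}$ for a sequence $\kappa_n\to\infty$.
\end{condition}

\begin{condition}\label{c:size}
$qs_0\ge1$.
\end{condition}

\begin{condition}\label{c:bounded}
$\|\bx\|_\infty\le K$ almost surely, for a constant $K>0$.
\end{condition}

\begin{condition}\label{c:compat}
$1/\kappa=O_p(1)$, where the compatibility factor $\kappa\ge0$ is given by
\begin{equation}\label{eq:kappa}
\kappa^2=\inf\bigl\{s_0\,\bv^\top H\bv:\ \bv\in\mathbb{R}^{2p},\ \|\bv_{\cS}\|_1=1,\ \|\bv\|_1\le3\bigr\}.
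\end{equation}
\end{condition}

Conditions~\ref{c:signal}, \ref{c:bounded} and~\ref{c:compat} are Conditions 2, 4 and 5 of \citet{lyz23}, with the Hessian given the sign that makes it positive semidefinite. Condition~\ref{c:size} is weaker than their Condition 3. The latter asks that $|\hS|\ge cs_0$ with probability tending to one for some $c\in(2/(qs_0),1)$, and so entails $qs_0>2$.

The first result holds for every $n$ and $p$.

\begin{theorem}\label{thm:finite}
Assume Conditions~\ref{c:size} and~\ref{c:bounded}, and let $\lambda>0$. Outside an event of probability at most $4p\exp\{-n\lambda^2/(18K^2)\}$,
\begin{equation}\label{eq:finite}
\kappa^2\ge\max\Bigl\{21K\lambda s_0,\ \frac{42\lambda}{q\bmin}\Bigr\}
\qquad\text{implies}\qquad
\frac{|\hS\cap\cS|}{s_0}\ge1-\frac{14\lambda}{\kappa^2\bmin}.
\end{equation}
\end{theorem}

The second result contains Theorem 2 of \citet{lyz23}.

\begin{theorem}\label{thm:main}
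Assume Conditions~\ref{c:signal}--\ref{c:compat} and $s_0=o[\{n/\log(np)\}^{1/2}]$. Let $\lambda=C_\lambda\{\log(np)/n\}^{1/2}$ with any constant $C_\lambda\ge3\sqrt2K$. There is a constant $C_{\ell_1}>0$ such that, for all large $n$,
\begin{equation}\label{eq:tpp}
|\hS\cap\cS|/s_0\ge1-2C_{\ell_1}C_\lambda\kappa_n^{-1}
\end{equation}
with probability at least $1-5/n$, and
\begin{equation}\label{eq:power}
\mathrm{power}(\hS)\ge1-(\varphi+1)C_{\ell_1}C_\lambda\kappa_n^{-1}\to1,\qquad \varphi=(1+\sqrt5)/2.
\end{equation}
\end{theorem}

We keep $\varphi+1$ in \eqref{eq:power} only to match the original statement. Any number greater than $2$ would do.

Under these hypotheses, Theorem~\ref{thm:finite} alone shows that the missed fraction is $O_p(\kappa_n^{-1})$, and hence that the power tends to one. This is as much as the original argument yields, because the error bound of \citet{yu21} on which it rests is an $O_p$ statement. Lemma~\ref{lem:kappa} is needed only for the nonrandom constant and for the rate in expectation.

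\medskip
\noindent\textbf{Remark 1.} \citet{lyz23} leave $C_\lambda$ unspecified. We read it as a suitably large constant, as their proof requires: in the present notation, Theorem 3.2 of \citet{huang13} carries the failure probability $4p\exp\{-n\lambda^2/(72K^2)\}$. For an arbitrary $C_\lambda>0$, our proof gives \eqref{eq:tpp} with failure probability $4p(np)^{-C_\lambda^2/(18K^2)}+o(1/n)$. This tends to zero whenever theirs does, and for every $C_\lambda>0$ if $\log p=o(\log n)$. We claim nothing further for small $C_\lambda$. If $p\to\infty$ and $C_\lambda>3\sqrt2K$, one may replace $\log(np)$ by $\log p$ in $\lambda$ and in Condition~\ref{c:signal}. The same proof then gives \eqref{eq:tpp} with probability tending to one.

\section{Conclusions}\label{sec:concl}

The power of CoxKnockoff follows from an $L_1$ error bound and one count, and the lower bound on the number of selections becomes a conclusion instead of an assumption. The count, Lemma~\ref{lem:count}, makes no reference to the Cox model. It applies to coefficient difference statistics in any model for which an $L_1$ error bound is available.

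\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix: Proofs of the main results}

Condition~\ref{c:bounded} is in force throughout, so $\|\bz_i\|_\infty\le K$. Theorem~\ref{thm:finite} follows from three lemmas, of which the first two are deterministic.

\begin{lemma}\label{lem:count}
If $qs_0\ge1$ and $\|\widehat\bb-\bb_0\|_1\le r\le qs_0\bmin/6$, then $|\cS\setminus\hS|\le2r/\bmin$.
\end{lemma}

\begin{proof}
Put $t=\bmin/2$ and $e_j=|\widehat b_j-\beta_{0j}|+|\widehat b_{j+p}|$. Call $j$ bad if $e_j\ge t$. Since $\sum_je_j\le r$, the number $k$ of bad indices satisfies $k\le r/t\le qs_0/3$. By the triangle inequality $W_j\ge|\beta_{0j}|-e_j$. So an index that is not bad has $W_j>-t$, and has $W_j>t$ if it lies in $\cS$. Thus
\[
|\{j:W_j\le-t\}|\le k,\qquad |\{j\in\cS:W_j\ge t\}|\ge s_0-k>0.
\]
As $k$ is an integer, $1+k+qk\le\max\{1,3k\}\le qs_0$. Hence $t$ satisfies \eqref{eq:admissible}. Rounding $t$ up to the nearest $|W_j|$ changes neither set in \eqref{eq:admissible}, so $\hS\supseteq\{j:W_j\ge t\}$. At most $k$ elements of $\cS$ are therefore missed.
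\end{proof}

\begin{lemma}\label{lem:convex}
If $\|\bg\|_\infty\le\lambda/3$ and $r:=7\lambda s_0/\kappa^2\le1/(3K)$, then $\|\widehat\bb-\bb_0\|_1\le r$.
\end{lemma}

\begin{proof}
By convexity it suffices to show that $F(\bb_0+\bv)>F(\bb_0)$ whenever $\|\bv\|_1=r$. For $0\le u\le1$ we have $\omega_j(t,\bb_0+u\bv)\ge e^{-2Kr}\omega_j(t)\ge\omega_j(t)/2$. Since
\[
\bv^\top V(t,\bb)\bv=\min_{y\in\mathbb{R}}\sum_j\omega_j(t,\bb)(\bv^\top\bz_j-y)^2,
\]
it follows that $\bv^\top H(\bb_0+u\bv)\bv\ge\bv^\top H\bv/2$. Put $a=\|\bv_{\cS}\|_1$. Then $\|\bb_0+\bv\|_1-\|\bb_0\|_1\ge r-2a$ and $|\bg^\top\bv|\le\lambda r/3$, so Taylor's formula gives
\[
F(\bb_0+\bv)-F(\bb_0)\ge\tfrac14\bv^\top H\bv+2\lambda(r/3-a).
\]
This is positive if $a<r/3$. Otherwise \eqref{eq:kappa} applies to $\bv/a$, and the right side is at least
\[
\frac{\kappa^2a^2}{4s_0}-2\lambda a+\frac{2\lambda r}{3}\ \ge\ -\frac{4\lambda^2s_0}{\kappa^2}+\frac{2\lambda r}{3}=\Bigl(\frac23-\frac47\Bigr)\lambda r>0.\qedhere
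\]
\end{proof}

\begin{lemma}\label{lem:score}
$P(\|\bg\|_\infty>x)\le4p\exp\{-nx^2/(2K^2)\}$ for all $x>0$.
\end{lemma}

\begin{proof}
Measuring time by $\int_0^th_0$ leaves $\ell$ unchanged, so we may take $h_0\equiv1$. Given all the $(\bz_j,U_j)$, the $T_j$ are then independent exponential variables with rates $e^{\bb_0^\top\bz_j}$. List them, censored or not, as $t_1<\cdots<t_n$, with labels $i_1,\ldots,i_n$, and put $t_0=0$. Let $\cF_m$ be generated by all the $(\bz_j,U_j)$ and by $(t_l,i_l)_{l\le m}$. Let $R_m=\{i_m,\ldots,i_n\}$ and $\rho_m=\sum_{j\in R_m}e^{\bb_0^\top\bz_j}$, both of which are $\cF_{m-1}$-measurable. By lack of memory, given $\cF_{m-1}$,
\begin{equation}\label{eq:race}
\begin{gathered}
E_m=\rho_m(t_m-t_{m-1})\ \text{is standard exponential and, independently,}\\
i_m=j\ \text{with probability}\ e^{\bb_0^\top\bz_j}/\rho_m\ \text{for each}\ j\in R_m.
\end{gathered}
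\end{equation}
The risk set at $t_m$ is $\{j\in R_m:U_j\ge t_m\}$, and $\delta_{i_m}=1$ exactly when $i_m$ belongs to it. So given $\cF_{m-1}$, $t_m$ and $\delta_{i_m}=1$, the label $i_m$ has law $\{\omega_j(t_m)\}_j$.

Fix a coordinate, and let $d_m$ be that coordinate of $\delta_{i_m}\{\bz_{i_m}-\bar\bz(t_m)\}$. It is $\cF_m$-measurable. Given $(\cF_{m-1},t_m,\delta_{i_m})$, it has mean zero and lies in an interval of length $2K$. Hoeffding's lemma \citep{hoeffding63} states that the moment generating function of such a variable is at most $e^{\theta^2K^2/2}$ for all real $\theta$. Iterating gives $\E\exp(\theta\sum_md_m)\le e^{n\theta^2K^2/2}$, where $\sum_md_m$ is the chosen coordinate of $n\bg$. Apply Markov's inequality with $\theta=\pm x/K^2$ and sum over the $2p$ coordinates.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:finite}.}
By Lemma~\ref{lem:score}, $\|\bg\|_\infty\le\lambda/3$ outside an event of the stated probability. The premise of \eqref{eq:finite} says that $r=7\lambda s_0/\kappa^2$ is at most both $1/(3K)$ and $qs_0\bmin/6$. Lemmas~\ref{lem:convex} and~\ref{lem:count} then give $|\cS\setminus\hS|\le14\lambda s_0/(\kappa^2\bmin)$.\qed

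\bigskip
It remains to replace the random factor $\kappa$ by a constant.

\begin{lemma}\label{lem:kappa}
If Condition~\ref{c:compat} holds and $s_0^2\log(np)=o(n)$, then there is a constant $\eta>0$ with $P(\kappa^2<\eta)=o(1/n)$.
\end{lemma}

\begin{proof}
We show that $H$ concentrates. Keep the setting of the proof of Lemma~\ref{lem:score}, and put $c=4K^2$ and $G=\int_0^\infty S(t)V(t)\,dt$. We claim that each entry of $nH-G$ and of $G-\E G$ is a sum of $n$ martingale differences $d$ satisfying $|d|\le c(1+E)$, where $E$ is standard exponential given the past.

First, $nH-G=\sum_m\{\delta_{i_m}V(t_m)-\int_{t_{m-1}}^{t_m}SV\,dt\}$. On $(t_{m-1},t_m]$, the functions $S$ and $V$ agree with the $\cF_{m-1}$-measurable functions $S_m\le\rho_m$ and $V_m$ computed from the risk set $\{j\in R_m:U_j\ge t\}$. By \eqref{eq:race}, given $\cF_{m-1}$, both terms in braces have mean
\[
\int_{t_{m-1}}^\infty S_m(t)V_m(t)e^{-\rho_m(t-t_{m-1})}\,dt.
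\]
The entries of $V$ are bounded by $K^2$, so those of the difference are bounded by $K^2(1+E_m)$.

Second, let the superscript $(j)$ denote deletion of subject $j$. The update formula for a weighted covariance is
\[
SV-S^{(j)}V^{(j)}=w_j(1-\omega_j)(\bz_j-\bar\bz^{(j)})(\bz_j-\bar\bz^{(j)})^\top.
\]
So the entries of $G-G^{(j)}$ are bounded by $c\int w_j\,dt\le cE_j'$, where $E_j'=e^{\bb_0^\top\bz_j}T_j$ is standard exponential and depends only on subject $j$. Let $\E_j$ denote expectation given $(\bz_i,T_i,U_i)_{i\le j}$. Then $G-\E G=\sum_j(\E_j-\E_{j-1})(G-G^{(j)})$, and the entries of the $j$th term are bounded by $c(E_j'+1)$. This proves the claim.

For such a difference $d$ and $|\theta|\le1/2$, the inequality $e^y\le1+y+y^2e^{|y|}/2$ gives
\[
\E(e^{\theta d/c}\mid\text{past})\le1+\frac{\theta^2}{2}\int_0^\infty(1+u)^2e^{(1-u)/2}\,du=1+13\sqrt e\,\theta^2\le e^{22\theta^2}.
\]
Take $\theta=\pm x/44$ with $0<x\le1$. Markov's inequality, summed over both martingales and all $4p^2$ entries, shows that every entry of $H-\E H$ is bounded by $2cx$ except with probability $16p^2e^{-nx^2/88}$. On that event $|\kappa^2-\mu_n|\le18cs_0x$, where the number $\mu_n$ is the infimum \eqref{eq:kappa} with $\E H$ in place of $H$.

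By Condition~\ref{c:compat} there is $\eta\in(0,c)$ with $P(\kappa^2\ge3\eta)\ge1/2$ for large $n$. Choose $x=\eta/(18cs_0)$. Then $nx^2/\log(np)\to\infty$, so $P(|\kappa^2-\mu_n|>\eta)=o(1/n)$. This forces $\mu_n\ge2\eta$ for large $n$, and the lemma follows.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Take $\eta$ from Lemma~\ref{lem:kappa} and put $C_{\ell_1}=7/\eta$. Since $\lambda s_0\to0$ and $\lambda/\bmin\le C_\lambda/\kappa_n\to0$, the premise of \eqref{eq:finite} holds for large $n$ whenever $\kappa^2\ge\eta$. The exceptional probability in Theorem~\ref{thm:finite} is $4p(np)^{-C_\lambda^2/(18K^2)}\le4/n$. Hence \eqref{eq:tpp} holds with probability at least $1-5/n$, and
\[
\mathrm{power}(\hS)\ge1-2C_{\ell_1}C_\lambda\kappa_n^{-1}-5/n.
\]
As $\varphi+1>2$, this gives \eqref{eq:power} provided that $\kappa_n=o(n)$.

The last property is automatic. On the risk set, $\bb_0^\top\bz_j$ and $\log\omega_j(t)$ differ by a constant, so $\bb_0^\top V(t)\bb_0\le\sum_j\omega_j(t)\log^2\omega_j(t)\le n$. Taking $\bv=\bb_0/\|\bb_0\|_1$ in \eqref{eq:kappa} gives $\kappa^2\le n/\bmin^2$. Since $\kappa^2\ge\eta$ with positive probability, $\bmin^2\le n/\eta$. Condition~\ref{c:signal} now yields $\kappa_n\le n\{\eta\log(np)\}^{-1/2}=o(n)$.\qed

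\end{document}
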